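\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOmega}{\widetilde{\Omega}}
\newcommand{\tTheta}{\widetilde{\Theta}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\Regret}{\mathrm{R}_T}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\TC}{TC}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Tight Bounds for Combinatorial Bandits\\ with Limited Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

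\begin{document}
\maketitle

\begin{abstract}
The minimax regret of bandit combinatorial optimization, with actions of size $k$
in dimension $d$, is $\tTheta(k^{3/2}\sqrt{dT})$. The lower bound, due to Cohen,
Hazan and Koren, makes the losses of different coordinates strongly correlated.
We ask how much correlation is needed. We prove that if the $d$ loss sequences
have total correlation at most $C\le kT$, with arbitrary dependence over time,
then the largest regret they can force on all learners is
$\tTheta(k\sqrt{d(T+C)})$, for every $T\ge k^3d$. In particular, the rate
$k\sqrt{dT}$ conjectured by Audibert, Bubeck and Lugosi is attainable against
every known environment with independent coordinates, whatever their behavior
over time. For stationary losses we attain this rate, up to a term
polylogarithmic in $T$, with no knowledge of the environment and under pairwise
independence alone.
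\end{abstract}

\section{Introduction}

Bandit combinatorial optimization is a game of $T$ rounds, specified by a set
$S\subseteq\{0,1\}^d$ whose elements all have exactly $k$ ones. Before play
begins, loss vectors $\ell_1,\dots,\ell_T\in[0,1]^d$ are drawn from a joint law
$P$, which we call the \emph{environment}. In round $t$ the learner selects
$x_t\in S$, pays $\ell_t\cdot x_t$, and is told this one number. Her expected
regret is
\[
\Regret(P)=\E\Big[\sum_{t=1}^T\ell_t\cdot x_t-\min_{x\in S}\sum_{t=1}^T\ell_t\cdot x\Big].
\]
The standard example is routing. The coordinates are the edges of a network, the
actions are paths of length $k$, and the sender measures only end-to-end delays.

Regret $\tO(k^{3/2}\sqrt{dT})$ is attainable for every $S$ \citep{bck}.
\citet{abl} proved a lower bound of order $k\sqrt{dT}$ and conjectured that it
gives the true rate. \citet{chk} refuted the conjecture. Their environment adds
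the same Gaussian variable to all coordinates in each round, which raises the
variance of an observation from order $k$ to order $k^2$ and the regret to
$\tOmega(k^{3/2}\sqrt{dT})$.

In this construction the whole network moves in unison, afresh in every round.
This suggests a question: \emph{how much coordination between the edges does a
given amount of regret require?} Conceivably none is required. Even if the edges
evolve independently, they become dependent in the learner's eyes as soon as she
sees their sum. If they have long memory this dependence accumulates, and her own
choices may select edges that move together.

In this paper we answer the question up to logarithmic factors. We measure
coordination by the total correlation $C$ of the $d$ loss sequences, that is, the
relative entropy between their joint law and the product of their individual
laws. For $0\le C\le kT$ and $T\ge k^3d$, the regret that such an environment can
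force is
\[
\tTheta\big(k\sqrt{d\,(T+C)}\big).
\]
So one nat of correlation is worth one extra round to the environment. The
conjectured rate of \citet{abl} is correct as long as $C=O(T)$, and the rate of
\citet{chk} requires $C=\tOmega(kT)$. No temporal structure on independent edges,
such as hidden states, change points or multi-scale random walks, can substitute
for correlation.

The upper bound rests on an accounting argument. If an observed sum has
conditional variance $v\gg k$, then it carries a total of order $v/k$ nats about
the edges \emph{taken one at a time}. Once rounded to a multiple of $\sqrt k$, it
carries less than that about the edges \emph{taken together}. Over the whole
game, the first quantity can exceed the second by at most $C$. Hence the
conditional variances sum to $O(k(T+C))$, however complicated the posterior
becomes. We turn this into a regret bound through a variance-sensitive analysis
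of Thompson sampling.

\subsection{Related work}

The closest result is due to \citet{ito19}. They removed the logarithmic factor
from the lower bound of \citet{chk}, and showed that regret $\tO(k\sqrt{dT})$ is
attainable when the loss vectors are i.i.d.\ over time and have independent
entries. In that setting every observation has variance $O(k)$ automatically. We
know of no earlier bound of this order under general dependence over time, nor of
a trade-off between regret and total correlation. Noise shared by all coordinates
remains the tool in recent lower bounds \citep{bcc}. Under semi-bandit feedback,
covariance-dependent bounds for i.i.d.\ losses were given by \citet{dp}.

We use the information-theoretic analysis of Thompson sampling of \citet{rvr},
combined with the minimax theorem as in \citet{bdkp}. Potentials other than
entropy were brought into this analysis by \citet{ls}, and \citet{bs} made it
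sensitive to the scale of the losses under full and semi-bandit feedback. For
linear bandits, \citet{ito20} obtained regret $\tO(d\sqrt V)$ in terms of a total
squared prediction error $V$. We need $\sqrt{d\log|S|}$ in place of $d$, and we
get it from a potential built on the change of density of \citet{lewis}.

The principle that a public signal creates no more dependence than the
information it carries is classical. It underlies the dependence balance bounds
of \citet{hw} and the study of secret correlation in repeated games \citep{gt}.
Our use of it is to control the variance of bandit feedback.

\section{Main results}

Throughout, $d,T\ge2$, logarithms are natural, and $\tO$, $\tOmega$, $\tTheta$
hide powers of $\log(dT)$. Let $L\in[0,1]^{T\times d}$ be the matrix with rows
$\ell_t$. Its column $L^i$ is the entire loss sequence of coordinate $i$, and
$P^i$ is the law of $L^i$. A \emph{product environment} is one whose columns are
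independent. The \emph{total correlation} of $P$ is
\[
\TC(P)=\KL{P}{P^1\otimes\dots\otimes P^d}.
\]

It matters that this definition refers to whole columns. Suppose that
$\ell_t(i)=(1+u_is_t)/2$ for independent uniform signs $u_i$ and $s_t$. Each
$\ell_t$ has independent entries, yet an action supported on $\{i:u_i=1\}$ loses
$0$ or $k$ according to a fresh coin in every round. Accordingly,
$\TC(P)=(d-1)(T-1)\log2$ is large.

Our first theorem bounds the regret against an arbitrary environment by its
distance from a list of product environments.

\begin{theorem}[upper bound]\label{thm:upper}
For every action set $S$ and every finite nonempty family $\cQ$ of product
environments, there is a learner such that, for every environment $P$,
\[
\Regret(P)=\tO\Big(k\sqrt{d\,\big(T+C(P)+k\log|\cQ|\big)}+k^2d\Big),
\]
where $C(P)=\min\{kT,\ \min_{Q\in\cQ}\KL{P}{Q}\}$.
\end{theorem}

Take $\cQ=\{P^1\otimes\dots\otimes P^d\}$. The learner then needs only the law of
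each coordinate by itself. She is told neither how the coordinates are coupled
nor the value of $\TC(P)$, and her regret is $\tO(k\sqrt{d(T+\TC(P))}+k^2d)$. Some
knowledge of, or restriction on, the individual laws is unavoidable, because
every deterministic loss matrix is a product environment.

The dependence on both $C(P)$ and $\cQ$ is tight for the three problems treated
by \citet{chk}. In the \emph{multitask} problem, $d=kn$ with $n\ge2$, and an
action picks one of $n$ arms in each of $k$ tasks. In the \emph{ranking} problem
the chosen arms must also have distinct indices, and $n\ge2k$. In the
\emph{shortest path} problem the graph is a chain of $k/2$ layers, each made of
$d/k\ge2$ parallel routes of two edges.

\begin{theorem}[lower bounds]\label{thm:lower}
Consider the multitask or ranking problem with $k\ge2$, or the shortest path
problem with $k\ge4$. Let $T\ge k^3d$.
\begin{enumerate}
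\item[(i)] For every $0\le C\le kT$ there is an environment with $\TC(P)\le C$
against which every learner has regret $\Omega\big(k\sqrt{d(T+C)/\log T}\big)$.
\item[(ii)] For every integer $T_0\in[k^3d,T]$ there is a family $\cQ$ of product
environments with $\log|\cQ|=O(T_0\log T_0)$ such that every learner has regret
$\tOmega(k^{3/2}\sqrt{dT_0})$ against some $Q\in\cQ$.
\end{enumerate}
\end{theorem}

For these problems, and for $T\ge k^3d$ and $0\le C\le kT$, the two theorems give
\[
\sup_{P:\ \TC(P)\le C}\ \inf_{\text{learners}}\ \Regret(P)=\tTheta\big(k\sqrt{d(T+C)}\big).
\]
They also determine the value of a secret seed that is shared by otherwise
independent edges: let $\cQ$ contain one environment for each value of the seed.
To force regret $\tOmega(k^{3/2}\sqrt{dT})$, the seed must have $\tOmega(T)$ bits.
The one shared number per round used by \citet{chk} is therefore essentially the
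minimum.

Our last result needs no knowledge of the individual laws. Call $P$
\emph{stationary} if $\E[\ell_s(i)\ell_t(i)]$ depends only on $i$ and $s-t$. No
mixing or ergodicity is assumed.

\begin{theorem}[unknown stationary losses]\label{thm:stat}
For every action set $S$ there is a learner whose regret is
$\tO(k\sqrt{dT}+k^{5/2}d^2)$ against every stationary environment with pairwise
independent columns.
\end{theorem}

The leading term is optimal, since the environment we construct for
Theorem~\ref{thm:lower}(i) with $C=0$ is of this kind. As an example, let an
adversary write down any loss matrix, and then shift each column cyclically by an
independent uniform offset. This leaves the total loss of every action unchanged,
and Theorem~\ref{thm:stat} applies. Thus, for $T\ge k^3d^3$, the extra factor
$\sqrt k$ disappears when the edges have no common clock.

\section{Proofs}

\subsection{Upper bound}

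In this section we prove Theorem~\ref{thm:upper}. We write $H$ for entropy and
$I$ for mutual information, and we identify an action with its support.

Our learners discard some of their feedback. Let $Y_t$ be obtained by rounding
$\ell_t\cdot x_t$ at random, without bias, to one of the two adjacent multiples
of $\sqrt k$. Then $Y_t$ lies in a finite subset of $[0,2k]$, and the rounding
error has conditional mean zero and variance at most $k/4$. Put
\[
\cH_t=(x_1,Y_1,\dots,x_t,Y_t),\qquad \cG_t=(\cH_{t-1},x_t).
\]
A learner is \emph{coarse} if she draws $x_t$, with fresh randomness, from a
distribution determined by $\cH_{t-1}$. Given an environment and a coarse
learner, define the total squared prediction error
\[
V=\sum_{t=1}^T\big(Y_t-\E[Y_t\mid\cG_t]\big)^2 .
\]
Trivially $\E V\le k^2T$. The following lemma is the main step.

\begin{lemma}\label{lem:var}
For every environment $P$, product environment $Q$ and coarse learner,
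\[
\E V\le 2k\,\big(T+\KL{P}{Q}\big).
\]
\end{lemma}

\begin{proof}
We may assume that $C=\KL{P}{Q}$ is finite. Relative entropy with respect to a
product measure is at least the sum of the relative entropies of the marginals.
Applying this to the posterior law of $L$ gives
\[
C+I(L;\cH_T)=\E\,\KL{P_{L\mid\cH_T}}{Q}
\ge\sum_{i=1}^d\E\,\KL{P_{L^i\mid\cH_T}}{Q^i}\ge\sum_{i=1}^d I(L^i;\cH_T).
\]
Given $\cH_{t-1}$, the action $x_t$ is independent of $L$. So the chain rule
yields $I(L;\cH_T)\le\sum_tH(Y_t\mid\cG_t)$ and
$I(L^i;\cH_T)\ge\sum_tI(\ell_t(i);Y_t\mid\cG_t)$. Therefore
\begin{equation}\label{eq:balance}
\sum_{t=1}^T\sum_{i=1}^dI(\ell_t(i);Y_t\mid\cG_t)\le C+\sum_{t=1}^TH(Y_t\mid\cG_t).
\end{equation}

We now compare both sides with the variance. Condition on a value of $\cG_t$ and
drop the index $t$. Let $v=\Var(Y)$, $J_i=I(\ell(i);Y)$ and $J=\sum_iJ_i$, all
under the conditional law. As $\ell(i)\in[0,1]$, Pinsker's inequality gives
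$\Var(\E[\ell(i)\mid Y])\le J_i/2$, and so $\Cov(Y,\ell(i))\le\sqrt{vJ_i/2}$. The
rounding error is uncorrelated with $\ell\cdot x$, so
\[
v=\sum_{i\in x}\Cov(Y,\ell(i))+\E(Y-\ell\cdot x)^2
\le\sqrt{\frac{vkJ}2}+\frac k4\le\frac v2+\frac{kJ}4+\frac k4 .
\]
That is,
\begin{equation}\label{eq:varinfo}
v\le\frac k2\,(J+1).
\end{equation}
Next, $Y/\sqrt k$ is integer valued, with some mean $\mu$ and variance $v/k$. Its
entropy is at most its cross-entropy with the distribution on $\mathbb Z$
proportional to $e^{-(j-\mu)^2/2}$. The normalizing sum is at most
$1+\sqrt{2\pi}<e^{3/2}$, and hence
\begin{equation}\label{eq:entropy}
H(Y)\le\frac v{2k}+\frac32 .
\end{equation}
Average \eqref{eq:varinfo} and \eqref{eq:entropy} over $\cG_t$, sum over $t$, and
use \eqref{eq:balance}:
\[
\E V\le\frac k2\Big(T+C+\frac{\E V}{2k}+\frac{3T}2\Big).
\]
This rearranges to $\E V\le k(5T+2C)/3$.
\end{proof}

The second ingredient converts prediction error into regret. Let
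\[
\Lambda=\log(2T|S|),\qquad \Gamma=d\,\Lambda\log(8T).
\]
Since $|S|\le d^k$, we have $\Lambda=\tO(k)$ and $\Gamma=\tO(kd)$.

Given a distribution $\pi$ on $S$, let $A$ be the best action in hindsight (with
ties broken in a fixed order) with probability $1-1/T$, and a sample from $\pi$
otherwise. The coin and the sample are independent of everything else. By
\emph{Thompson sampling} for $P$ we mean the coarse learner that draws $x_t$ from
\[
p_t(a)=\Prob(A=a\mid\cH_{t-1}),
\]
and plays arbitrarily after histories of probability zero.

\begin{lemma}\label{lem:ts}
There is a choice of $\pi$ such that, for every environment $P$, Thompson
sampling for $P$ satisfies $\Regret(P)\le6\sqrt\Gamma\;\E\sqrt V+9k\Gamma$.
\end{lemma}

Lemmas~\ref{lem:var} and~\ref{lem:ts} already give regret
$\tO(k\sqrt{d(T+\TC(P))}+k^2d)$ when $P$ is known. Two standard facts remove the
need to know $P$.

\begin{lemma}\label{lem:hidden}
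Let $U$ be a finitely valued random variable, drawn jointly with $L$ and hidden
from a coarse learner. Put $V^U=\sum_t(Y_t-\E[Y_t\mid\cG_t,U])^2$. Then
$\E\sqrt V\le\E\sqrt{V^U}+k\sqrt{2H(U)}$.
\end{lemma}

\begin{lemma}\label{lem:minimax}
Let $\phi$ be a real function on a class $\mathcal P$ of environments. Suppose
that against every finite mixture $\sum_u\alpha_uP_u$ of members of $\mathcal P$,
some coarse learner has regret at most $\sum_u\alpha_u\phi(P_u)$. Then a single
learner has $\Regret(P)\le\phi(P)$ for all $P\in\mathcal P$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Give each environment $P$ a label $(Q,j)$, where $Q\in\cQ$ minimizes $\KL{P}{Q}$
and $j\ge0$ is the least integer with $C(P)\le2^jT$. There are at most $k|\cQ|$
labels, and $2^jT\le2(T+C(P))$.

Run Thompson sampling for a finite mixture $\sum_u\alpha_uP_u$, and let $U$ be
the label of the component that is drawn. Condition on $U=(Q,j)$. The learner is
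still coarse, and $V^U$ is her prediction error in the conditional environment.
If $2^j<k$, that environment has relative entropy at most $2^jT$ from $Q$, by
convexity. Lemma~\ref{lem:var} then gives
\[
\E[V^U\mid U=(Q,j)]\le4k\,2^jT .
\]
If $2^j\ge k$, the same inequality follows from the trivial bound $k^2T$. By
Jensen's inequality, $\E\sqrt{V^U}\le\sum_u\alpha_u\sqrt{8k(T+C(P_u))}$.
Lemmas~\ref{lem:ts} and~\ref{lem:hidden} now show that Lemma~\ref{lem:minimax}
applies to the class of all environments, with
\[
\phi(P)=6\sqrt\Gamma\Big(\sqrt{8k\,(T+C(P))}+k\sqrt{2\log(k|\cQ|)}\Big)+9k\Gamma .
\]
As $\Gamma=\tO(kd)$, this is the stated bound.
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

We prove Theorem~\ref{thm:lower} by adapting the construction of \citet{chk}.
Spreading common noise over all $d$ coordinates would be wasteful. We put it on
about $k/2$ of them, and make these so cheap that the learner cannot afford to
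avoid them. We begin with the multitask and ranking problems.

Let $m=\lfloor k/2\rfloor\ge k/3$. Each task $j\le m$ has one \emph{anchor},
which is arm $1$ in the multitask problem and arm $j$ in the ranking problem. The
coordinates of the other $k-m$ tasks are \emph{signal} coordinates. Set
\[
\rho=\frac C{2kT},\qquad \beta=1+\rho k,\qquad
\sigma^2=\frac1{320\log T},\qquad \epsilon=\frac\sigma{160}\sqrt{\frac{\beta d}T}.
\]
Then $\rho\le1/2$ and $\beta\le k$. Since $T\ge k^3d\ge32$, we also have
\begin{equation}\label{eq:eps}
\frac1{2880\,T}\le\epsilon\le\epsilon\beta\le\frac14 .
\end{equation}

Draw independent bits $b(e)$ of mean $1/n$ for the signal coordinates, and put
$b(e)=0$ elsewhere. Let $\theta(e)$ equal $1/4$ on anchors, $3/4$ on the other
arms of the first $m$ tasks, and $1/2-\epsilon b(e)$ on signal coordinates. With
independent standard Gaussians $Z_t$ and $W_t(e)$, define
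\[
g_t(e)=\begin{cases}\sqrt\rho\,Z_t+\sqrt{1-\rho}\,W_t(e)&\text{if $e$ is an anchor,}\\
W_t(e)&\text{otherwise,}\end{cases}
\qquad \ell_t(e)=\theta(e)+\clip(\sigma g_t(e)),
\]
where $\clip$ is the projection onto $[-1/4,1/4]$. These losses lie in $[0,1]$.

The comparator $x^\circ$ takes all anchors and then goes through the remaining
tasks in order. In each it takes the first feasible arm with $b(e)=1$ if there is
one, and the first feasible arm otherwise. Let
$\bar R=\E\sum_t\theta\cdot(x_t-x^\circ)$.

\begin{lemma}\label{lem:gauss}
In the game with unclipped losses $\theta+\sigma g_t$, every learner has
$\bar R\ge\epsilon kT/32$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Column $e$ is a function of $b(e)$ and $(g_t(e))_{t\le T}$, and applying
functions column by column cannot increase total correlation. The covariance
matrix $K$ of $g_t$ on the anchors has unit diagonal and eigenvalues at least
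$1-\rho$. Hence
\[
\TC(P)\le-\frac T2\log\det K\le-\frac{Tm}2\log(1-\rho)\le Tm\rho\le C .
\]
The clipped noise of round $t$ has mean zero and is independent of
$(x_t,x^\circ)$, so $\Regret(P)\ge\bar R$ in the clipped game. The clipped and
unclipped games coincide outside an event of probability at most
$2dTe^{-1/(32\sigma^2)}\le2T^{-8}$, which is at most $\epsilon/64$ by
\eqref{eq:eps}. Since $|\theta\cdot(x_t-x^\circ)|\le k/2$, their values of
$\bar R$ differ by at most $\epsilon kT/64$. By Lemma~\ref{lem:gauss},
\[
\Regret(P)\ge\frac{\epsilon kT}{64}=\frac{\sigma k\sqrt{d(T+C/2)}}{10240}.
\]

(ii) Use the same construction with horizon $T_0$ and $C=kT_0$, so that
$\rho=1/2$, and let all later losses be zero. Replace each $Z_t$ by the nearest
multiple of $T_0^{-10}$ in $[-T_0,T_0]$. Given the rounded values the columns are
independent, so we obtain a mixture of $\exp(O(T_0\log T_0))$ product
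environments. Let $\cQ$ be the set of its components.

Given $Z_t\in[-T_0,T_0]$, the rounding shifts $m$ independent Gaussians by at
most $T_0^{-10}$ standard deviations each, which changes their joint law by at
most $T_0^{-9}$ in total variation. Also $\Prob(|Z_t|>T_0)\le T_0^{-9}$. So the
law of $L$ changes by at most $2T_0^{-8}$, and the regret by at most
$4kT_0^{-7}\le\epsilon kT_0/128$. Every learner thus has regret at least
$\epsilon kT_0/128=\tOmega(k^{3/2}\sqrt{dT_0})$ against the mixture, and hence
against one of its components.

For shortest paths we use the reduction of \citet{chk}. Give the second edge of
every route loss zero, which adds no correlation. What remains is the multitask
problem with parameters $k/2$ and $d/2$, to which we apply the above, with $C/2$
in place of $C$ in part (i).
\end{proof}

\subsection{Unknown stationary losses}

To prove Theorem~\ref{thm:stat}, we show that the part of $L$ on which many
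columns can move together has a short description.

\begin{lemma}\label{lem:compress}
For every interval $B$ of $\tau$ rounds there is a set of
$\exp(O(d^3\log(dT)))$ matrices in $\mathbb R^{B\times d}$ with the following
property. For every stationary environment with pairwise independent columns,
there is a function $\hat L$ of $L$, with values in this set, whose rows
$\hat\ell_t$ satisfy
\[
\E\max_{x\in S}\sum_{t\in B}\big((\ell_t-\hat\ell_t)\cdot x\big)^2\le8k\tau .
\]
\end{lemma}

The lemma concerns an action held fixed throughout $B$. This is enough, because
the distributions $p_t$ of Thompson sampling move slowly on average.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
By Lemma~\ref{lem:minimax}, it suffices to bound the regret of Thompson sampling
for a finite mixture of such environments. Let $N=\lceil k\Lambda\rceil$, and
split the rounds into at most $N$ intervals of length at most
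$\lceil T/N\rceil$. On each interval apply Lemma~\ref{lem:compress} to the
component that is drawn, and let $U$ be the list of the resulting matrices. Then
$H(U)=\tO(k^2d^3)$.

Let $f_t(x)$ be the projection of $\hat\ell_t\cdot x$ onto $[0,k]$, and let
$e_t(x)=(\ell_t\cdot x-f_t(x))^2$. This is at most $k^2$ and at most
$((\ell_t-\hat\ell_t)\cdot x)^2$. The prediction $f_t(x_t)$ is a function of
$(\cG_t,U)$, and $x_t$ is independent of $(L,U)$ given $\cH_{t-1}$. Therefore
\[
\E V^U\le\sum_t\E\big(Y_t-f_t(x_t)\big)^2\le\frac{kT}4+\E\sum_t\sum_xp_t(x)e_t(x).
\]
Let $s=s(t)$ be the first round of the interval containing $t$, and use
$p_t\le2p_s+2(\sqrt{p_t}-\sqrt{p_s})^2$. By Lemma~\ref{lem:compress}, the term
$2p_s$ contributes at most $16kT$. For the other term,
\[
\E\sum_x\big(\sqrt{p_t(x)}-\sqrt{p_s(x)}\big)^2\le\E\,\KL{p_t}{p_s}
=H(A\mid\cH_{s-1})-H(A\mid\cH_{t-1}).
\]
The right side vanishes for $t=s$. For each of the at most $T/N$ other rounds of
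the interval, it is at most the decrease in entropy over the whole interval. Its
sum over all $t$ is thus at most $(T/N)\log|S|\le T/k$, and the second term
contributes at most $2k^2\cdot T/k=2kT$.

Altogether $\E V^U\le19kT$. Lemmas~\ref{lem:ts} and~\ref{lem:hidden} bound the
regret by
\[
6\sqrt\Gamma\big(\sqrt{19kT}+k\sqrt{2H(U)}\big)+9k\Gamma
=\tO\big(k\sqrt{dT}+k^{5/2}d^2\big).\qedhere
\]
\end{proof}

\section{Additional proofs}

\subsection{Proof of Lemma~\ref{lem:ts}}

\begin{proof}
We control only the variance of the actions that are played, and a rarely played
action of large variance may be the sole source of information about some
direction. To handle this we weight the entropy of the posterior by a norm
adapted to it.

\medskip\noindent\emph{The potential.}
Identify the span of $S$ isometrically with $\mathbb R^r$, where $r\le d$, and
write $\|x\|_M=\sqrt{x^\top Mx}$. For $c\in(0,\infty)^S$ let
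\[
G(c)=\min_{M\succ0}\Big\{\sum_{x\in S}c_x\|x\|_M-\frac12\log\det M\Big\}.
\]
Since $S$ spans $\mathbb R^r$, the sum is at least a positive multiple of
$\sqrt{\lambda_{\max}(M)}$. So the objective tends to infinity when
$\lambda_{\max}(M)\to\infty$ or $\lambda_{\min}(M)\to0$, and the minimum is
attained. At a minimizer the gradient vanishes:
\begin{equation}\label{eq:lewis}
M^{-1}=\sum_{x\in S}\frac{c_x}{\|x\|_M}\,xx^\top .
\end{equation}
The function $G$ is nondecreasing in each coordinate, and rescaling $M$ shows
that $G(sc)=G(c)+r\log s$ for $s>0$.

Let $G^*\le\sqrt k$ be the supremum of $G$ over positive probability vectors.
Choose such a vector $q$ with $G(q)\ge G^*-r\log2$, and let $\pi$ be the average
of $q$ and the uniform distribution on $S$. We always have $p_t\ge\pi/T$, so
$p_t\ge q/(2T)$ and $p_t\ge e^{-\Lambda}$ coordinatewise. Let
\[
h(u)=u+\Lambda^{-1}u\log(1/u),
\]
and apply $h$ to vectors coordinatewise. Then $p_t\le h(p_t)\le2p_t$, and so
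$G^*-r\log(4T)\le G(h(p_t))\le G^*+r\log2$. It follows that
\[
\Phi_t=\Lambda\big(G(h(p_t))-G^*+r\log(4T)\big)\in[0,\Gamma].
\]

\medskip\noindent\emph{One round.}
Condition on $\cH_{t-1}$ and write $\E_t$ for the conditional expectation. Put
$p_x=p_t(x)$ and $c_x=h(p_x)$. Let $M$ attain $G(c)$, and let $w_x=\|x\|_M$. Let
$\nu_x$ be the law of $Y_t$ given $x_t=x$, and $v_x$ its variance. Let
$\nu_{x,a}$ be the law of $Y_t$ given $x_t=x$ and $A=a$. Define
\[
D_{a,x}=\KL{\nu_{x,a}}{\nu_x},\qquad
\gamma_t=\sum_{a,x}w_ap_ap_xD_{a,x},\qquad \bar v_t=\sum_xp_xv_x .
\]
By Bayes' rule, $p_{t+1}(a)=p_a\,\nu_{x_t,a}(Y_t)/\nu_{x_t}(Y_t)$, and
$\E_tp_{t+1}(a)=p_a$. The matrix $M$ is a candidate in the minimum that defines
$G(h(p_{t+1}))$. Hence
\begin{equation}\label{eq:drop}
\Phi_t-\E_t\Phi_{t+1}\ge\Lambda\sum_aw_a\big(h(p_a)-\E_th(p_{t+1}(a))\big)
=\sum_aw_a\,\E_t\Big[p_{t+1}(a)\log\frac{p_{t+1}(a)}{p_a}\Big]=\gamma_t .
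\end{equation}

Let $\delta_a=\E_t\ell_t-\E_t[\ell_t\mid A=a]$, so that $x\cdot\delta_a$ is the
difference between the means of $\nu_x$ and $\nu_{x,a}$. As $e^u\le1+u+u^2$ for
$|u|\le1$, the centered log-moment generating function of $\nu_x$ is at most
$\lambda^2v_x$ for $|\lambda|\le1/(2k)$. The Donsker--Varadhan inequality gives
$|x\cdot\delta_a|\le\lambda v_x+D_{a,x}/\lambda$ for $0<\lambda\le1/(2k)$.
Optimizing over $\lambda$,
\begin{equation}\label{eq:transport}
|x\cdot\delta_a|\le2\sqrt{v_xD_{a,x}}+2kD_{a,x}.
\end{equation}

Expanding $a=M^{-1}Ma$ by \eqref{eq:lewis}, the regret of this round against $A$
is
\[
\Delta_t=\E_t[\ell_t\cdot(x_t-A)]=\sum_ap_a\,a\cdot\delta_a
=\sum_{a,x}p_a\frac{c_x}{w_x}\,(x^\top Ma)\,(x\cdot\delta_a).
\]
We insert \eqref{eq:transport}. Since $|x^\top Ma|\le w_xw_a$ and $c_x\le2p_x$,
its second term contributes at most $4k\gamma_t$. By Cauchy--Schwarz, its first
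term contributes at most
\[
2\Big(\sum_{a,x}w_ap_ac_xD_{a,x}\Big)^{1/2}
\Big(\sum_x\frac{c_xv_x}{w_x^2}\sum_a\frac{p_a}{w_a}(x^\top Ma)^2\Big)^{1/2}.
\]
By \eqref{eq:lewis} and $p_a\le c_a$, the innermost sum is at most
$x^\top MM^{-1}Mx=w_x^2$. Using $c_x\le2p_x$ again, we conclude that
\begin{equation}\label{eq:round}
\Delta_t\le4\sqrt{\gamma_t\bar v_t}+4k\gamma_t .
\end{equation}

\medskip\noindent\emph{Summing over rounds.}
Let $z_t=(Y_t-\E[Y_t\mid\cG_t])^2\le4k^2$, so that $\E_tz_t=\bar v_t$. The numbers
\[
\eta_t=\Big(\frac{4k^2+z_1+\dots+z_{t-1}}\Gamma\Big)^{1/2}
\]
are nondecreasing, and $\eta_t$ is determined by $\cH_{t-1}$. By \eqref{eq:drop}
we have $\E\sum_t\gamma_t\le\Gamma$. Summation by parts also gives
\[
\E\sum_t\eta_t\gamma_t\le\E\sum_t\eta_t(\Phi_t-\Phi_{t+1})
\le\Gamma\,\E\eta_T\le\sqrt\Gamma\,\big(2k+\E\sqrt V\big).
\]
Moreover, with the convention $0/0=0$,
\[
\E\sum_t\frac{\bar v_t}{\eta_t}=\E\sum_t\frac{z_t}{\eta_t}
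\le\sqrt\Gamma\,\E\sum_t\frac{z_t}{\sqrt{z_1+\dots+z_t}}\le2\sqrt\Gamma\,\E\sqrt V .
\]
Since $4\sqrt{\gamma_t\bar v_t}\le2\eta_t\gamma_t+2\bar v_t/\eta_t$, inequality
\eqref{eq:round} yields
\[
\E\sum_t\Delta_t\le6\sqrt\Gamma\,\E\sqrt V+4k\sqrt\Gamma+4k\Gamma .
\]
Replacing $A$ by the best action in hindsight adds at most $kT\cdot(1/T)=k$. The
lemma follows because $\Gamma\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}

\begin{proof}
As $Y_t\in[0,2k]$, Pinsker's inequality and the chain rule give
\[
\sum_t\E\big(\E[Y_t\mid\cG_t,U]-\E[Y_t\mid\cG_t]\big)^2
\le2k^2\sum_tI(U;Y_t\mid\cG_t)\le2k^2H(U).
\]
Now apply the triangle inequality in $\mathbb R^T$, followed by Jensen's
inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:minimax}}

\begin{proof}
There are finitely many maps from rounded histories to $S$. Every coarse learner
is a mixture of such maps, since she can draw her response to each history in
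advance. The mixtures form a compact simplex, and regret is affine both in the
point of this simplex and in the environment. For each $P\in\mathcal P$, the
points with $\Regret(P)\le\phi(P)$ form a closed set. By the hypothesis and von
Neumann's minimax theorem, applied to the payoff $\Regret(P)-\phi(P)$, any
finitely many of these sets have a common point. By compactness, all of them do.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

\begin{proof}
We may assume that the learner is deterministic. We first consider the
comparator. In the multitask problem, each signal task has an arm with $b(e)=1$
with probability at least $1-1/e>5/8$, and $n\ge2$. In the ranking problem at
least $n/2$ arms are feasible at each step, so one of them has $b(e)=1$ with
probability at least $1-e^{-1/2}>3/8$, and $n\ge4$. In both cases
\begin{equation}\label{eq:comparator}
\E[b\cdot x^\circ]\ge(k-m)\Big(\frac1n+\frac18\Big)\ge\frac{k-m}n+\frac k{16}.
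\end{equation}

Let $a_t$ be the number of anchors in $x_t$. Call round $t$ \emph{evasive} if
$a_t<m/2$. Let $N$ be the expected number of evasive rounds, and put
$u=\beta N/T$. Given $b$ and the past, the observation in round $t$ is Gaussian
with mean $\theta\cdot x_t$ and variance
\[
s_t^2=\sigma^2\big(k+\rho a_t(a_t-1)\big)\ge\sigma^2k .
\]
If the round is not evasive, then $a_t\ge k/6$, and so
$s_t^2\ge\sigma^2(k/2+\rho a_t^2)\ge\sigma^2k\beta/36$.

For a signal coordinate $e$, let $P_e^0$ and $P_e^1$ be the laws of the sequence
of observations given $b(e)=0$ and $b(e)=1$, and let $D_e=\KL{P_e^0}{P_e^1}$.
Condition on the other bits, and use convexity and the chain rule. Since
$\Prob(b(e)=0)\ge1/2$, we get
\[
D_e\le\frac{\epsilon^2}2\,\E\Big[\sum_t\frac{x_t(e)}{s_t^2}\,\Big|\,b(e)=0\Big]
\le\epsilon^2\,\E\sum_t\frac{x_t(e)}{s_t^2}.
\]
Each action has $k$ coordinates, so the sum over signal coordinates satisfies
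\[
\sum_eD_e\le\frac{\epsilon^2}{\sigma^2}\Big(\frac{36T}\beta+N\Big)=\frac{d\,(36+u)}{160^2}.
\]

Let $T_e=\sum_tx_t(e)$. The unconditional law of the observations is a mixture of
$P_e^0$ and $P_e^1$. Hence Pinsker's inequality gives
$\E[T_e\mid b(e)=1]\le\E T_e+T\sqrt{D_e/2}$. By Cauchy--Schwarz and $d=kn$,
\begin{equation}\label{eq:hits}
\E\sum_tb\cdot x_t=\frac1n\sum_e\E[T_e\mid b(e)=1]
\le\frac{(k-m)T}n+\frac{kT}{160}\sqrt{18+\frac u2}.
\end{equation}

Each missed anchor costs $1/2$ relative to $x^\circ$, so an evasive round costs
at least $m/4\ge k/12$ on the first $m$ tasks. Combining this with
\eqref{eq:comparator}, \eqref{eq:hits} and $\sqrt{18+u/2}\le5+u$, we obtain
\[
\bar R\ge\frac{kN}{12}+\epsilon kT\Big(\frac1{16}-\frac{5+u}{160}\Big)
=\frac{\epsilon kT}{32}+kN\Big(\frac1{12}-\frac{\epsilon\beta}{160}\Big).
\]
The last term is nonnegative by \eqref{eq:eps}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compress}}

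\begin{proof}
Restrict all columns to $B$. Let $\Sigma_i=\E[L^i(L^i)^\top]$ and
$\Sigma=\sum_i\Sigma_i$, and let $K_\omega$ be the matrix with entries
$\cos(\omega(s-t))$ for $s,t\in B$. We use the Carath\'eodory--Toeplitz theorem
\citep[see][]{gs}: a real positive semidefinite Toeplitz matrix with diagonal
entries $\mu$ equals $\mu\,\E K_\omega$ for some random $\omega\in[0,2\pi)$. It
applies to $\Sigma$, with $\mu\le d$.

We sparsify this representation by Maurey's sampling argument. Since
$\|K_\omega\|_F\le\tau$, independent copies $\omega_1,\dots,\omega_{d^2}$ of
$\omega$ satisfy
\[
\E\Big\|\Sigma-\frac\mu{d^2}\sum_jK_{\omega_j}\Big\|_F^2\le\frac{\mu^2\tau^2}{d^2}\le\tau^2 .
\]
Fix frequencies for which the error is at most $\tau$, and round each down to a
multiple of $1/(dT)$. Each entry of the approximation changes by at most $1$, so
the error is now at most $2\tau$. Let $E$ be the span of the $2d^2$ vectors
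$(\cos\omega_jt)_{t\in B}$ and $(\sin\omega_jt)_{t\in B}$, and let $\Pi$ be the
orthogonal projection onto $E^\perp$. Then $\Pi K_{\omega_j}=0$ for all $j$, and
hence $\|\Pi\Sigma\Pi\|_F\le2\tau$.

Put $\xi_i=\Pi L^i$. By pairwise independence,
\[
\E\sum_{i\ne j}\langle\xi_i,\xi_j\rangle^2
=\sum_{i\ne j}\tr\big((\Pi\Sigma_i\Pi)(\Pi\Sigma_j\Pi)\big)
\le\|\Pi\Sigma\Pi\|_F^2\le4\tau^2 .
\]
For every $x\in S$, Cauchy--Schwarz and $\|\xi_i\|^2\le\tau$ give
\[
\Big\|\sum_{i\in x}\xi_i\Big\|^2\le k\tau+k\Big(\sum_{i\ne j}\langle\xi_i,\xi_j\rangle^2\Big)^{1/2}.
\]
The right side does not depend on $x$, and its expectation is at most $3k\tau$.

For each possible $E$, fix a $\sqrt{\tau/k}$-net of the ball of radius
$\sqrt\tau$ in $E$ with at most $(3\sqrt k)^{2d^2}$ points. Let $\hat L^i$ be a
net point closest to $L^i-\xi_i$. The rounding errors of $k$ columns sum to a
vector of norm at most $\sqrt{k\tau}$, so
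\[
\E\max_{x\in S}\|(L-\hat L)x\|^2\le2\cdot3k\tau+2k\tau=8k\tau .
\]
Counting the frequencies and the net points, $\hat L$ lies in a fixed set of at
most $(7dT)^{d^2}(3\sqrt k)^{2d^3}$ matrices.
\end{proof}

\section{Conclusion and open problems}

We showed that total correlation $C\le kT$ allows an environment to force regret
$\tTheta(k\sqrt{d(T+C)})$ when $T\ge k^3d$. The conjectured rate of \citet{abl}
and the minimax rate of \citet{chk} are the two ends of this trade-off.

Our learners come from posterior sampling and the minimax theorem, and we make no
claim about their running time. Is there an efficient algorithm with the
guarantee of Theorem~\ref{thm:stat} for shortest paths? Short horizons are also
unresolved, since we do not know whether the additive terms $k^2d$ and
$k^{5/2}d^2$ are needed. Finally, our environments are oblivious. If the edges
could observe the exact end-to-end losses, rounding by the learner would no
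longer limit the information they exchange. How does the regret then depend on
the precision of what the edges see?

\end{document}
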